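# FedShock: Nonlinear Model Dispersal Breaks the Diffusion Barrier on a One-way Orbit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Satellites can support federated learning without ground stations or inter-satellite links by carrying models from each of $M$ ground areas to the next, as in the FedMeld framework. If an area stores only its model, every linear mixing rule that preserves the average is diffusive: it needs order $M^2$ cycles to average, and it amplifies noise variance by order $M$. We show that this barrier comes from linearity. Our rule, FedShock, lets the mixing ratio of each parameter depend on binary digits of the values being mixed. It is the same in all areas and cycles, forms coordinatewise convex combinations, and preserves the average. We prove a pathwise bound on its disagreement under arbitrary local updates within a prescribed numerical range, and draw three consequences. First, over a dynamic range $R\in[M,2^M]$, it halves disagreement in $O(M\log R)$ cycles, which is optimal among memoryless, time-invariant, average-preserving scalar mixing rules. Second, under bounded independent noise, its mean-square disagreement is polylogarithmic in $M$ at all times. Third, for a common smooth strongly convex loss with bounded gradient noise, every area attains the centralized error $\tilde O(1/(MT))$ after $T=\tilde O(M)$ cycles. On such a loss, FedMeld can need $\tilde\Omega(M^2)$ cycles under every predetermined schedule with steps at most the inverse smoothness constant, even if a final global average is free. We also give bounds for heterogeneous and nonconvex losses.

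## I. Introduction

Space-ground integrated networks are meant to bring learning services to places without terrestrial infrastructure. A low-orbit satellite sees only a small area, so federated learning over such a network must combine models trained far apart. Ground stations make this slow, and inter-satellite links make it expensive.

Chen, Chen, and Huang [1] proposed FedMeld, which uses neither. A satellite carries the model of one area to the next area along its orbit, where the two models are mixed with a ratio $\alpha$. They asked whether this dispersal yields a global model, and how the ratio should be chosen for the best latency-accuracy tradeoff. They left adaptive ratios for future work.

The obstacle is diffusion. A satellite passes all $M$ areas in $M$ cycles, but linear mixing spreads an update over only about $\sqrt t$ areas in $t$ cycles. The resulting costs appear in the analysis of decentralized stochastic gradient descent (SGD) [2], [3]. They also appear in the theory of network coherence, where linear relative feedback on a ring has disagreement variance of order $M$, even with an auxiliary state [4], [5]. Olshevsky and Tsitsiklis [6] proved an $\Omega(M^2)$ averaging time for all differentiable memoryless rules on a line, and suggested that faster averaging requires more memory.

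Fast protocols do use additional state, such as momentum, trackers, relay buffers, or gradients accumulated over many exchanges [7]–[10]. They typically use two-way links as well. Nonlinear gossip has been studied in [11], [12], but we know of no result that removes the quadratic dependence on $M$ for a memoryless rule on real values. The closest result is the one-way token balancing rule of Gehrke, Plaxton, and Rajaraman [13]. It moves one token per link and step, so its running time grows linearly with the dynamic range, and its analysis concerns a fixed load.

Our starting observation is that average-preserving dispersal is a discrete scalar conservation law, in which the mixing ratio is the wave speed. With a constant ratio, all values travel together around the orbit, and little mixing occurs. If the ratio depends on the value, surpluses and deficits travel at different speeds, collide, and cancel. Decay through shocks is classical [14], and its effect on noisy transport was predicted in physics by renormalization arguments [15].

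Two difficulties arise in learning. **First**, the location and size of the disagreement are unknown and keep changing. The speed must therefore vary at every location and scale, which rules out the convex fluxes of the classical theory. **Second**, gradient noise enters everywhere in every cycle, and its cancellations must be followed through a nonlinear evolution. Our contributions are as follows.

- **A nonlinear rule with a pathwise guarantee.** FedShock uses a truncated Takagi function as its flux. Within the numerical range of the rule, Theorem 1 bounds disagreement by *signed* sums of the local updates, which may be arbitrary and adaptive.

- **An exponential reduction of noise amplification.** Under bounded independent noise, the disagreement variance is polylogarithmic in $M$ (Theorem 2). It is of order at least $M$ for every memoryless average-preserving linear rule on the orbit, even with signed, time-varying ratios (Proposition 1).

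- **Linear speedup after polylogarithmically many orbits.** For a common smooth strongly convex loss with bounded noise, each area reaches the centralized rate after $\tilde O(M)$ cycles (Theorem 3). Predetermined linear schedules with steps at most the inverse smoothness constant need $\tilde\Omega(M^2)$ cycles in the worst case (Theorem 5). Theorems 3 and 4 also cover heterogeneous and nonconvex losses.

- **The optimal memoryless mixing time.** Among time-invariant scalar rules that form convex combinations and preserve the average, the best halving time over a dynamic range $R\in[M,2^M]$ is $\Theta(M\log R)$ (Theorem 6).

The gains are within the class of protocols that keep a single model between cycles. We do not claim to improve on protocols with additional buffers. Our constants and logarithmic powers are large, so the results describe scaling in $M$, and we report no experiments.

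Section II sets up the model. Section III presents FedShock and its guarantees. Section IV gives the lower bounds, and Section V concludes. Table I collects the notation.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $M,\ T,\ d$ | Numbers of areas, cycles, and model parameters |
| $\mathbf w_i(t),\ \bar{\mathbf w}(t)$ | Model of area $i$, and average model |
| $\Phi,\ \epsilon,\ q$ | Flux, its finest scale, and its number of scales |
| $W,\ \Lambda$ | $12000Mq$ and $\lceil\log_{3/2}(8M)\rceil$ |
| $\sigma,\ Z,\ \zeta$ | Noise level and two measures of heterogeneity |

## II. Models and Metrics

There are $M\ge3$ areas along one orbit, indexed modulo $M$. A bar denotes the average over areas. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\tilde O,\tilde\Omega$ hide powers of logarithms of the problem parameters.

### A. Learning Model

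Area $i$ has a loss $F_i:\mathbb R^d\to\mathbb R$, and the goal is to minimize
$$F=\frac1M\sum_{i=1}^MF_i. \tag{1}$$
All areas start from the same $\mathbf w_0$. During cycle $t$, the clients of area $i$ and their serving satellites form one minibatch gradient
$$\mathbf g_i(t)=\nabla F_i(\mathbf w_i(t))+\boldsymbol\xi_i(t).$$
The noise $\boldsymbol\xi_i(t)$ includes the sampling of both data and clients.

### B. Communication Model

In each cycle, area $i$ hands one vector in $\mathbb R^d$ to a departing satellite, which delivers it to area $i+1$ by the end of the cycle. One orbit thus corresponds to $M$ cycles. Between cycles, an area keeps only its model. We describe mixing for a single parameter, with values $u_1,\dots,u_M$.

**Definition 1** (Memoryless mixing rule). A memoryless mixing rule is an update $u_i^+=\psi_i(u_{i-1},u_i)$ such that, for every input, $u_i^+$ lies between $u_{i-1}$ and $u_i$, and $\sum_iu_i^+=\sum_iu_i$.

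This allows any mixing ratios in $[0,1]$ that depend on the area and on the two values, provided that the average is preserved. No continuity is assumed.

**Lemma 1.** The memoryless mixing rules are exactly the maps
$$u_i^+=u_i-\Phi(u_i)+\Phi(u_{i-1}), \tag{2}$$
where the *flux* $\Phi$ is nondecreasing and 1-Lipschitz.

*Proof.* Put $\Phi_i(a)=\psi_{i+1}(a,0)$. Conservation for inputs supported on area $i$ gives $\psi_i(0,a)=a-\Phi_i(a)$. Conservation for inputs supported on $\{i-1,i\}$ then gives $\psi_i(a,b)=b-\Phi_i(b)+\Phi_{i-1}(a)$. Since $\psi_i(a,a)=a$, all the $\Phi_i$ coincide. The mixing ratio is $(\Phi(a)-\Phi(b))/(a-b)$, which must lie in $[0,1]$. The converse is immediate. ∎

The mixing step of FedMeld corresponds to $\Phi(u)=\alpha u$. In numerical analysis, (2) is the monotone upwind scheme for $\partial_tu+\partial_x\Phi(u)=0$ [16].

### C. Performance Metric

For a scalar configuration, disagreement is measured by $\rho(u)=\max_i|u_i-\bar u|$. For models we use
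$$Q_t=\max_i\mathbb E\|\mathbf w_i(t)-\bar{\mathbf w}(t)\|^2.$$
No area has access to $\bar{\mathbf w}(t)$, so our learning guarantees concern each area's own model.

## III. FedShock Algorithm and Convergence Analysis

### A. FedShock Algorithm

Fix a resolution $\epsilon>0$ and an integer $q\ge1$, and define
$$\Phi(u)=\frac u4-\frac1{4q}\sum_{k=1}^q\operatorname{dist}(u,2^k\epsilon\mathbb Z). \tag{3}$$
The sum is a rescaled truncation of Takagi's function [17]. The slope of $\Phi$ at $u$ is the number of ones in the binary expansion of $\lfloor u/\epsilon\rfloor\bmod 2^q$, divided by $2q$. All mixing ratios therefore lie in $[0,1/2]$. On vectors, $\Phi$ acts coordinatewise.

**Algorithm 1** (FedShock). In cycle $t$, each area $i$ does the following.

1. Hand $\Phi(\mathbf w_i(t))$ to the departing satellite.
2. Compute $\mathbf g_i(t)$ while the satellites are in flight.
3. When the satellite from area $i-1$ arrives, set
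$$\mathbf w_i(t+1)=\mathbf w_i(t)-\Phi(\mathbf w_i(t))+\Phi(\mathbf w_{i-1}(t))-\eta\,\mathbf g_i(t). \tag{4}$$

Call $\epsilon,2\epsilon,\dots,2^{q-1}\epsilon$ the *scales*. For every scale $h$ and every odd multiple $p$ of $h$,
$$\frac{\Phi(p-h)+\Phi(p+h)}2-\Phi(p)=\frac h{4q}. \tag{5}$$
To see this, note that the terms of (3) with $2^k\epsilon\le h$ vanish at all three points. Those with $2^k\epsilon>2h$ are affine on $[p-h,p+h]$. The remaining term takes the values $0,h,0$.

### B. Mixing Analysis

Consider one coordinate, driven by an arbitrary forcing $f$:
$$u_j(s)=u_j(s-1)-\Phi(u_j(s-1))+\Phi(u_{j-1}(s-1))+f_j(s). \tag{6}$$
Extend $u$ and $f$ periodically to all $j\in\mathbb Z$. Let $W=12000Mq$ and $\Lambda=\lceil\log_{3/2}(8M)\rceil$.

**Definition 2** (Corridor discrepancy). A *corridor* is a set
$$\mathcal R=\{(j,s):s_1\le s\le s_2,\ a_s<j\le b_s\},$$
where $a_s<b_s$ are integer sequences with increments in $\{0,1\}$. Let $\mathcal C_\ell(i,t)=\{(j,s):0\le i-j\le t-s<\ell\}$ be the backward cone of depth $\ell$. Define the seminorm
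$$\|f\|_{i,t}=\max_{1\le\ell\le W}\ \max_{\mathcal R\subseteq\mathcal C_\ell(i,t)}\ \frac1\ell\Big|\sum_{(j,s)\in\mathcal R}f_j(s)\Big|. \tag{7}$$

**Theorem 1** (Pathwise mixing bound). Let $u$ follow (6) with the flux (3) from time $t-W$ to time $t$, and let $p_*=\bar u(t-W)$. If $|u_i(t)-p_*|\le2^q\epsilon$, then
$$|u_i(t)-p_*|\le\max\Big\{12\Lambda\epsilon,\ \ 2000\Lambda q\|f\|_{i,t},\ \ \frac1{6M}\sum_{j=1}^M|u_j(t-W)-p_*|\Big\}. \tag{8}$$

*Proof.* See Appendix A.

A corridor of depth $\ell$ has at most $\ell^2$ cells, so independent noise sums to order $\ell$ on it. The normalization in (7) cancels this growth. The next lemma shows that taking the maximum over corridors costs only logarithms.

Call $f$ a *noise of level $\sigma$* if, conditionally on the past, $f_1(s),\dots,f_M(s)$ are independent with mean zero and variance at most $\sigma^2$.

**Lemma 2** (Discrepancy bounds).

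(a) For every $f$, we have $\|f\|_{i,t}^2\le\frac WM\sum_{s=t-W+1}^t\sum_{j=1}^Mf_j(s)^2$.

(b) If $|\sum_{a<j\le b}f_j(s)|\le B$ for all $a<b$ and all $s$, then $\|f\|_{i,t}\le B$.

(c) If $f$ is a noise of level $\sigma$ and $q\ge\log_2M$, then $\mathbb E\|f\|_{i,t}^2\le Cq^6\sigma^2$.

*Proof.* See Appendix B.

**Theorem 2** (Polylogarithmic noise amplification). Let $f$ be a noise of level $\sigma>0$ with $|f_j(s)|\le G$, where $G\ge\sigma$. Take $\epsilon=\sigma$ and $q=\lceil C_0\log(MG/\sigma)\rceil$, with $C_0$ a sufficiently large absolute constant. If (6) starts from consensus, then for all $i$ and $t$,
$$\mathbb E|u_i(t)-\bar u(t)|^2\le C\sigma^2\log^{10}(MG/\sigma).$$

*Proof.* See Appendix C.

**Remark 1** (Finite precision). The rule does not hide extra state in the digits of a real number. Suppose that each payload is rounded with error at most $\epsilon$, and that the sender subtracts what it sends. This adds a forcing $e_{j-1}(s)-e_j(s)$, whose seminorm is at most $2\epsilon$ by Lemma 2(b). The right side of (8) grows by at most $4000\Lambda q\epsilon$.

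### C. Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2** (Gradient noise). For each $k$, the $k$-th coordinate of $\boldsymbol\xi$ is a noise of level $\sigma_k$, conditionally on the past of the whole run. We put $\sigma^2=\sum_k\sigma_k^2>0$.

This coordinatewise form is also used for sign-based methods [18]. It is stronger than a bound on the total variance alone.

**Assumption 3** (Numerical range). We use $\epsilon=\eta\sigma/\sqrt d$ and $q\ge\log_2M$. For each coordinate, the values in all areas up to time $T$ almost surely lie in an interval of length $2^q\epsilon$.

A logarithmic number of scales is enough in the usual settings.

**Lemma 3.** The interval condition of Assumption 3 holds in each of the following cases.

(a) Almost surely $\|\mathbf g_i(t)\|\le G$, and $2^q\ge2T\sqrt d\,G/\sigma$.

(b) The $F_i$ are convex and $L$-smooth, $\eta L\le1$, and $\mathbf w^\star$ minimizes $F$. Almost surely $\|\boldsymbol\xi_i(t)+\nabla F_i(\mathbf w^\star)\|\le G$, and
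$$2^q\ge2\sqrt{Md}\,\big(\|\mathbf w_0-\mathbf w^\star\|/\eta+TG\big)/\sigma.$$

*Proof.* See Appendix C.

**Definition 3** (Heterogeneity along the orbit). For a minimizer $\mathbf w^\star$ of $F$, let
$$Z^2=\sum_{k=1}^d\max_{a<b}\Big(\sum_{a<j\le b}\partial_kF_j(\mathbf w^\star)\Big)^2. \tag{9}$$

We have $Z=0$ when the areas share a minimizer, even if clients within an area differ. In general, $Z^2\le\frac M4\sum_j\|\nabla F_j(\mathbf w^\star)\|^2\le M^2L\Gamma/2$. Here $\Gamma=\min F-\frac1M\sum_j\min F_j$ is the area-level form of the non-IID degree in [1].

**Theorem 3** (Strongly convex losses). Let Assumptions 1–3 hold, and let each $F_i$ be $\mu$-strongly convex. Put $\kappa=L/\mu$ and $r_0=\|\mathbf w_0-\mathbf w^\star\|^2$. If $\eta\le c/(LMq^{10})$, then every area satisfies
$$\mathbb E\|\mathbf w_i(T)-\mathbf w^\star\|^2\le C\Big(e^{-\eta\mu T}r_0+\frac{\eta\sigma^2}{\mu M}+\kappa q^4\eta^2Z^2\Big). \tag{10}$$
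In particular, let $a=\ln(e+\mu^2r_0MT/\sigma^2)$ and $\eta=a/(\mu T)$. If $T\ge C\kappa Mq^{10}a$, then
$$\mathbb E\|\mathbf w_i(T)-\mathbf w^\star\|^2\le C\Big(\frac{a\sigma^2}{\mu^2MT}+\frac{\kappa q^4a^2Z^2}{\mu^2T^2}\Big). \tag{11}$$

*Proof.* See Appendix D.

**Theorem 4** (Nonconvex losses). Let Assumptions 1–3 hold. Suppose that $F(\mathbf w_0)-\inf F\le\Delta$ and that $\frac1M\sum_i\|\nabla F_i-\nabla F\|^2\le\zeta^2$ everywhere. If $\eta\le c/(LMq^{10})$, then every area satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\mathbf w_i(t))\|^2\le C\Big(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}M+q^6\eta^2L^2M^2\zeta^2\Big). \tag{12}$$

*Proof.* See Appendix D.

**Remark 2** (Latency). The first term of (11) is the rate of centralized SGD using all $MT$ minibatches, up to the factor $a$. With $q$ from Lemma 3(b), it dominates after $\tilde O(\kappa(1+Z^2/\sigma^2))$ orbits. Under any protocol, an area needs $M-1$ cycles just to hear from all the others.

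**Remark 3** (Comparison with linear gossip). With bounded stochastic gradients, tuning $\eta$ in (12) gives
$$O\Big(\sqrt{\tfrac{L\Delta\sigma^2}{MT}}\Big)+\tilde O\Big(\big(\tfrac{L\Delta M\zeta}T\big)^{2/3}+\tfrac{L\Delta M}T\Big).$$
On a ring, the standard bound of [2] has $M\sigma+M^2\zeta$ in place of $M\zeta$, and $M^2$ in place of $M$ in the last term. Reference [3] refines the analysis of linear gossip using the whole spectrum. Theorem 5 below shows that, for strongly convex losses, no refinement can close the gap to Theorem 3.

**Remark 4** (Necessity of $Z$). Apply any memoryless mixing rule with a constant zero-sum forcing $z$. Summing (6) over an arc $(a,b]$ and over time shows that, if disagreement stays bounded, $\Phi(u_b)-\Phi(u_a)$ has long-run average $\sum_{a<j\le b}z_j$. Hence $\limsup_t\rho(u(t))\ge\frac12|\sum_{a<j\le b}z_j|$. The arc sums in (9) are therefore an unavoidable source of disagreement.

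## IV. Limits of Mixing-ratio Optimization

### A. Linear Schedules

A linear update $u_i^+=(1-\alpha_i)u_i+\alpha_iu_{i-1}$ preserves the sum only if all the $\alpha_i$ are equal. On a one-way orbit, the only remaining freedom is to vary the common ratio in time.

**Proposition 1.** Let (6) use the flux $\alpha_su$ at time $s$, where the real numbers $\alpha_s$ may depend on the past. If the forcing is i.i.d. with mean zero and variance $\sigma^2$, then
$$\liminf_{t\to\infty}\frac1M\sum_i\mathbb E|u_i(t)-\bar u(t)|^2\ge\frac{M^2-1}{3M}\,\sigma^2.$$

*Proof.* Use the unitary discrete Fourier transform. Mixing multiplies the squared modulus of mode $n$ by
$$1-4\alpha_s(1-\alpha_s)\sin^2(\pi n/M)\ge\cos^2(\pi n/M). \tag{13}$$
The noise then adds $\sigma^2$ in expectation. The limit inferior of the energy in mode $n\neq0$ is thus at least $\sigma^2/\sin^2(\pi n/M)$. Finally, $\sum_{n=1}^{M-1}\sin^{-2}(\pi n/M)=(M^2-1)/3$. ∎

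**Remark 5.** The disagreement estimate in [1, Theorem 2] does not depend on $M$. Its derivation bounds $\|(1-\alpha)x+\alpha y\|^2$ by $(1-\alpha)^2\|x\|^2+\alpha^2\|y\|^2$, which omits the cross term. We do not use that estimate.

Disagreement also biases the average model. To show this for all design choices at once, define a *linear schedule* as follows. In cycle $t$, area $i$ has access to $w_i(t)$ and $w_{i-1}(t)$. It performs a predetermined finite sequence of operations, which is the same in all areas but may depend on $t$. Each operation creates a model in one of two ways:

- by a convex combination, with predetermined weights, of the models available so far in that cycle;
- by an SGD step from one of those models, with a fresh sample and a predetermined step size in $[0,1]$.

An area uses at most $H$ samples per cycle, and its last model is $w_i(t+1)$.

With cycle boundaries at the satellite departures, this includes FedMeld under full participation with step sizes at most 1. The numbers of clients and local steps, the staleness, and the sequence of mixing ratios are arbitrary. In the instance below, $1/L=2/3$.

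**Theorem 5** (Diffusion barrier for learning). Let $d=1$ and $F_i'(w)=w+|w|/2$ for all $i$, so that $\mu=1/2$, $L=3/2$, and $w^\star=0$. Let $w_0=-1$, and let the sample noises be independent and uniform on $\{\pm\sigma\sqrt H\}$. Run any linear schedule for $T$ cycles. Every fixed convex combination $\hat w$ of the models created, over all areas and times, satisfies
$$\mathbb E|\hat w-w^\star|^2\ge2^{-10}\min\{1,\sigma^2T^{-3/2}\}.$$

*Proof.* See Appendix E.

A minibatch of $H$ samples has variance $\sigma^2$, so Theorems 3 and 5 use the same sampling budget. For $\sigma=1$ and fixed $H$, FedShock reaches error $\tilde O(1/(MT))$ after $\tilde O(M)$ cycles. A linear schedule needs $\tilde\Omega(M^2)$ cycles.

### B. Optimal Memoryless Mixing

The *halving time over dynamic range $R$* of a rule is the least $t$ such that $t$ unforced mixing steps at least halve $\rho(u)$, for every input with $1\le\rho(u)\le R$.

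**Theorem 6** (Optimal halving time). Let $M\le R\le2^M$. The least halving time over dynamic range $R$ among all memoryless mixing rules is $\Theta(M\log R)$. The flux (3), with suitable $\epsilon$ and $q=O(\log R)$, attains this order.

*Proof.* See Appendix F.

**Remark 6** (Relation to the quadratic lower bound). The argument of [6] linearizes a rule at consensus, and so it uses arbitrarily small disagreements. Theorem 6 shows that, on the orbit, quadratic time becomes necessary only when the dynamic range is exponential in $M$. It does not contradict [6], and it makes no claim about the line graph studied there.

## V. Conclusion

The quadratic latency and the noise amplification of model dispersal are consequences of linear mixing. A value-dependent ratio removes both, up to logarithmic factors, while keeping one-way delivery, one stored model per area, and exact preservation of the average. Its noiseless halving time is optimal up to a constant among memoryless mixing rules for dynamic ranges between $M$ and $2^M$.

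The best logarithmic power in Theorem 2 remains open. So do the effect of missed contacts and the constellation size at which the asymptotic gain becomes useful in practice.

## Appendix A: Proof of Theorem 1

We use only that $\Phi$ is nondecreasing, is 1-Lipschitz, and satisfies (5). For integers $a\le b$, define the *excess* of the arc $(a,b]$ over the level $p$ by
$$X_s(a,b;p)=\sum_{a<j\le b}(u_j(s)-p).$$
An empty arc has excess zero, and lowering $p$ cannot decrease the excess. Summing (6) gives
$$X_s(a,b;p)=X_{s-1}(a,b;p)-\Phi(u_b(s-1))+\Phi(u_a(s-1))+\sum_{a<j\le b}f_j(s). \tag{14}$$

We trace the endpoints of an arc backward in time, in analogy with generalized characteristics [19]. The key step is to follow the right endpoint at two levels at once. This shows that an excess can only come from a substantially larger excess at a slightly lower level.

**Lemma 4** (Backward growth). Suppose that $X_s(a,b;p)\ge m>0$. Let $h$ be a scale, and put $\tau=\lceil4qm/h\rceil$. Assume that $f$ sums to at most $m/4$ on every corridor of at most $\tau$ rows whose last row is $(a,b]$ at time $s$. Then there are $s'\in[s-\tau,s)$ and $a'<b'$, with $a-a'$ and $b-b'$ in $[0,s-s']$, such that
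$$X_{s'}(a',b';p-3h)\ge\tfrac32m.$$

*Proof.* Let $p'$ be the largest odd multiple of $h$ not exceeding $p$, so that $p'>p-2h$. Start from $a_s=a$ and $b_s^\pm=b$. We construct the earlier endpoints and follow
$$Y_n=\tfrac12X_n(a_n,b_n^-;p'-h)+\tfrac12X_n(a_n,b_n^+;p'+h).$$
Initially $Y_s=X_s(a,b;p')\ge m$.

Suppose that both arcs are nonempty at time $n$. In this step, $u_j$ means $u_j(n-1)$. Monotonicity and the Lipschitz bound give, for all $j$ and $r$,
$$-\Phi(u_j)\le-\Phi(r)+(r-u_j)^+,\qquad \Phi(u_j)\le\Phi(r)+(u_j-r)^+.$$
Apply (14) to both arcs. Use the first inequality at $b_n^\pm$ with $r=p'\pm h$, and the second at $a_n$ with $r=p'$. The positive parts are absorbed by moving the endpoints:

- If $u_{b_n^\pm}<p'\pm h$, put $b_{n-1}^\pm=b_n^\pm-1$. Removing this site raises the excess of that arc by exactly $p'\pm h-u_{b_n^\pm}$. Otherwise keep the endpoint.
- If $u_{a_n}>p'$, put $a_{n-1}=a_n-1$. Adding this site to both arcs raises their average excess by exactly $u_{a_n}-p'$. Otherwise keep the endpoint.

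By (5), the remaining flux terms add up to $-h/(4q)$. Hence
$$Y_n\le Y_{n-1}-\frac h{4q}+\frac12\sum_\pm\ \sum_{a_n<j\le b_n^\pm}f_j(n). \tag{15}$$
Also $a_{n-1}\le b_{n-1}^\pm$, so the endpoints cannot cross.

Stop at the first time $s'$ at which an arc is empty or $s-s'=\tau$. Each arc has swept out a corridor, so summing (15) yields
$$Y_{s'}\ge\tfrac34m+(s-s')\frac h{4q}.$$
If one arc is empty, the other has excess $2Y_{s'}\ge3m/2$. Otherwise $s-s'=\tau$, and one arc has excess at least $Y_{s'}\ge7m/4$. In both cases the level is at least $p'-h>p-3h$. ∎

**Upper deviations.** Put $D=u_i(t)-p_*$, and suppose that
$$D>12\Lambda\epsilon,\qquad D>2000\Lambda q\|f\|_{i,t}. \tag{16}$$
We show that $D$ is at most the third term in (8). Let $m_k=(3/2)^kD/2$, and for $0\le k<\Lambda$ let
$$\theta_k=\frac1\Lambda+\frac15\Big(\frac56\Big)^{\Lambda-k}.$$
Then $\sum_k\theta_k\le2$, $\theta_{k+1}\le\frac65\theta_k$, and $\theta_{\Lambda-1}\ge\frac16$. By (16) and $D\le2^q\epsilon$, there is a scale $h_k$ with
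$$D\theta_k/24<h_k\le D\theta_k/12.$$

Put $\tau_k=\lceil4qm_k/h_k\rceil$, so that $\tau_k\le50q(3/2)^k/\theta_k$. This upper bound grows by a factor of at least $5/4$ with each $k$. Therefore
$$\ell_k:=\sum_{n\le k}\tau_n\le250q(3/2)^k/\theta_k.$$
Since $(3/2)^{\Lambda-1}<8M$, we get $\ell_{\Lambda-1}\le W$. Since $\theta_k\ge1/\Lambda$, (16) gives
$$\ell_k\|f\|_{i,t}\le m_k/4. \tag{17}$$

At time $t$, the arc $(i-1,i]$ has excess $m_0$ over the level $p_*+D/2$. Apply Lemma 4 successively with $(m,h)=(m_k,h_k)$ for $k=0,\dots,\Lambda-1$. All corridors of stage $k$ lie in $\mathcal C_{\ell_k}(i,t)$, so (17) verifies the hypothesis of the lemma. The level drops by $3\sum_kh_k\le D/2$ in total. We obtain an arc, at a time no earlier than $t-W$, whose excess over $p_*$ is at least $m_\Lambda\ge4MD$.

Trace this arc back to time $t-W$ by the construction of Lemma 4 with $h=0$ and $p'=p_*$. The two arcs then coincide, and (15) holds without the term $h/(4q)$. The excess loses at most
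$$W\|f\|_{i,t}\le6MD/\Lambda\le MD.$$
In particular, the arc never becomes empty. Thus some arc has excess at least $3MD$ over $p_*$ at time $t-W$.

At that time $p_*$ is the mean, so complete turns around the ring contribute zero. Every arc therefore has excess at most $\frac12\sum_{j=1}^M|u_j(t-W)-p_*|$. This proves the required bound on $D$.

**Lower deviations.** The array $v_j(s)=-u_{s-j}(s)$ satisfies (6) with flux $\Psi(v)=v+\Phi(-v)$ and forcing $-f_{s-j}(s)$. The flux $\Psi$ is nondecreasing, is 1-Lipschitz, and satisfies (5). The map $(j,s)\mapsto(s-j,s)$ preserves the class of corridors and sends $\mathcal C_\ell(i,t)$ to $\mathcal C_\ell(t-i,t)$. Applying the upper bound to $v_{t-i}(t)=-u_i(t)$ gives the other half of (8). ∎

## Appendix B: Proof of Lemma 2

The cone $\mathcal C_\ell$ has at most $\ell^2$ cells, and each of its rows meets each area at most $W/M$ times. The Cauchy–Schwarz inequality gives (a). A corridor in $\mathcal C_\ell$ has at most $\ell$ rows, which gives (b).

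For (c) we use a dyadic discrepancy argument of the kind familiar from grid matching [20]. Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $f(\mathcal S)$ for the sum of $f$ over $\mathcal S$. We may assume that $\sigma>0$.

A *staircase* in a space-time box is a subset of the form $\{(j,s):j\le\gamma_s\}$ with $\gamma$ nondecreasing. The indicator of a corridor is a signed sum of four staircase indicators. Indeed, extend $a_s$ and $b_s$ as constants after $s_2$, and switch each of them on at time $s_1$ or $s_2+1$. It is thus enough to bound sums over staircases.

First consider an $\ell\times\ell$ box, where $\ell\le M$ is a power of two.

**Step 1: Products.** For a power of two $r\le\ell$, split the box into an $n\times n$ grid of squares of side $r$. For a square $P$, put $Y_P=|f(P)|/(r\sigma)$. We claim that every collection $\mathcal P$ of these squares satisfies
$$\mathbb E\prod_{P\in\mathcal P}Y_P^2\le1. \tag{18}$$
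Let $U_P(s)$ be the square of the sum of $f$ over the cells of $P$ up to time $s$, plus $\sigma^2$ times the number of later cells of $P$. Each $U_P$ is a nonnegative supermartingale that starts at $r^2\sigma^2$ and ends at $f(P)^2$. At a given time, distinct squares involve disjoint sets of areas, so their increments are conditionally independent. The product is therefore a supermartingale, and (18) follows.

**Step 2: Chains.** A *chain* is a set of squares whose grid positions are totally ordered in the coordinatewise order. It has fewer than $2n$ elements. The number of chains with $m\le2n$ elements is at most
$$\binom{n+m-1}m^2\le(3en/m)^{2m}.$$
Let $N_y$ be the largest size of a chain on which all $Y_P>y$. By (18) and a union bound,
$$\Pr(N_y\ge m)\le\big(3en/(my)\big)^{2m}.$$
This is at most $4^{-m}$ when $m\ge6en/y$. Hence $\|N_y\|_2\le Cn/y$ for $1\le y\le n$.

For the large entries, (18) applied to one and to two squares gives
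$$\mathbb E\Big(\sum_PY_P\mathbf 1_{\{Y_P>n\}}\Big)^2\le\sum_P\mathbb EY_P^2+\sum_{P\ne P'}\frac{\mathbb EY_P^2Y_{P'}^2}{n^2}\le2n^2.$$
Let $S_r$ be the largest sum of the $Y_P$ over a chain. Grouping the entries by size gives
$$S_r\le2n+\sum_{y=1,2,4,\dots<n}2yN_y+\sum_PY_P\mathbf 1_{\{Y_P>n\}}.$$
It follows that $\|S_r\|_2\le Cn\log(2n)$.

**Step 3: Staircases.** Decompose a staircase $\mathcal S$ into maximal dyadic squares. Unless such a square is the whole box, its parent meets both $\mathcal S$ and its complement.

These parents, at any fixed size, form a chain. Indeed, if a square meets $\mathcal S$, then every square strictly later and strictly to its left lies inside $\mathcal S$. Sorting children by their position within the parent, the maximal squares of side $r$ form at most four chains. Hence
$$\Big\|\max_{\mathcal S}|f(\mathcal S)|\Big\|_2\le\sum_r4r\sigma\|S_r\|_2\le C\sigma\ell\log^2(2\ell)\le C\sigma\ell q^2.$$

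**Step 4: All depths.** Let $\ell_0$ be the largest power of two not exceeding $M$. A box of dyadic side $\ell>\ell_0$ is tiled by $(\ell/\ell_0)^2$ boxes of side $\ell_0$, and a staircase meets each of them in a staircase.

Let $B_\ell$ be the largest absolute corridor sum in $\mathcal C_\ell(i,t)$. For all dyadic $\ell$ we obtain
$$\|B_\ell/\ell\|_2\le C\sigma q^2\max\{1,\ell/\ell_0\}.$$
Now $\|f\|_{i,t}\le2\sum B_\ell/\ell$, where the sum is over dyadic $\ell\le2W$. Its $L^2$ norm is at most $C\sigma q^2(\log M+W/M)\le C\sigma q^3$. ∎

## Appendix C: Proofs of Theorem 2 and Lemma 3

**Theorem 2.** Extend the run to negative times by the initial consensus state and zero forcing. Put $B=4000\Lambda qWG$. For large $C_0$, we have $2^q\epsilon\ge2B$ and $q\ge\log_2M$.

We first show by induction that $\rho(u(t))\le B$. Suppose that this holds at time $t-W$. Mixing forms convex combinations, so
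$$|u_i(t)-p_*|\le B+WG\le2^q\epsilon.$$
Thus Theorem 1 applies. By Lemma 2(a), $\|f\|_{i,t}\le WG$, and so $|u_i(t)-p_*|\le B/2$ for every $i$. This gives $\rho(u(t))\le B$. In particular, Theorem 1 applies at all times.

Let $V_t=\max_i\mathbb E|u_i(t)-\bar u(t)|^2$. By the triangle and Jensen inequalities, $V_t\le4\max_i\mathbb E|u_i(t)-p_*|^2$. Square (8), and use Lemma 2(c) and $\Lambda\le Cq$. We get
$$V_t\le\tfrac19V_{t-W}+Cq^{10}\sigma^2.$$
Since $V_t=0$ for $t\le0$, the theorem follows. ∎

**Lemma 3.** In case (a), every coordinate stays within $T\eta G$ of its initial value, because mixing forms convex combinations.

For (b), we first check that every rule (2) is nonexpansive toward constants in the Euclidean norm. The rule is monotone in each input and preserves the sum. Comparing the inputs $u$ and $\max(u,p)$ gives
$$\sum_i\max(u_i^+-p,0)\le\sum_i\max(u_i-p,0).$$
Integrate this over $p>p_0$, and add the corresponding inequality for values below $p_0$. The result is $\sum_i(u_i^+-p_0)^2\le\sum_i(u_i-p_0)^2$.

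The slopes of (3) are at most $1/2$, so $2\Phi$ is also a valid flux. Apart from the term $-\eta(\boldsymbol\xi_i+\nabla F_i(\mathbf w^\star))$, update (4) is the average of two maps. One is mixing with the flux $2\Phi$. The other is
$$\mathbf w_i\mapsto\mathbf w_i-2\eta\big(\nabla F_i(\mathbf w_i)-\nabla F_i(\mathbf w^\star)\big),$$
which fixes $\mathbf w^\star$ and is nonexpansive for $\eta L\le1$.

Thus $(\sum_i\|\mathbf w_i-\mathbf w^\star\|^2)^{1/2}$ grows by at most $\sqrt M\eta G$ per cycle. Every model stays within $\sqrt M(\|\mathbf w_0-\mathbf w^\star\|+T\eta G)$ of $\mathbf w^\star$, which proves (b). ∎

## Appendix D: Proofs of Theorems 3 and 4

The descent inequalities below are standard; see [2]. The new input is the recursion (19).

**Disagreement.** Fix vectors $\mathbf z_1,\dots,\mathbf z_M$ with zero sum. Define $Z$ as in (9), with $\mathbf z_j$ in place of $\nabla F_j(\mathbf w^\star)$, and put
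$$P_s=\frac1M\sum_j\mathbb E\|\nabla F_j(\mathbf w_j(s))-\mathbf z_j\|^2.$$
Extend the run to negative times by $\mathbf w_0$ and zero forcing. Terms with negative time indices are omitted below.

The forcing at time $s+1\ge1$ is $-\eta$ times the sum of three parts: $\nabla F_j(\mathbf w_j(s))-\mathbf z_j$, then $\mathbf z_j$, then $\boldsymbol\xi_j(s)$. Bound their seminorms, coordinate by coordinate, with parts (a), (b), and (c) of Lemma 2, respectively.

By Assumption 3, Theorem 1 applies to every coordinate. Square (8), sum over coordinates, and use
$$Q_t\le4\max_i\mathbb E\|\mathbf w_i(t)-\bar{\mathbf w}(t-W)\|^2.$$
Since $d\epsilon^2=\eta^2\sigma^2$ and $\Lambda\le Cq$, there is an absolute constant $C_1\ge1$ such that
$$Q_t\le\tfrac19Q_{t-W}+A+C_1q^4\eta^2W\sum_{s=t-W}^{t-1}P_s,\qquad A=C_1\eta^2(q^{10}\sigma^2+q^4Z^2). \tag{19}$$
Choose the constant in the step-size condition so that
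$$C_1q^4\eta^2L^2W^2\le1/64. \tag{20}$$
In particular, $\eta LW\le1/8$. The fluxes cancel in the average, so $\bar{\mathbf w}(t+1)=\bar{\mathbf w}(t)-\eta\bar{\mathbf g}(t)$.

**Theorem 3.** Take $\mathbf z_j=\nabla F_j(\mathbf w^\star)$. Put $r_t=\mathbb E\|\bar{\mathbf w}(t)-\mathbf w^\star\|^2$ and $e_t=\mathbb EF(\bar{\mathbf w}(t))-F(\mathbf w^\star)$. Smoothness and convexity give $P_t\le2L^2Q_t+4Le_t$. Thus (19) and (20) imply
$$Q_t\le\tfrac19Q_{t-W}+A+\frac1{32W}\sum_{s=t-W}^{t-1}\Big(Q_s+\frac{2e_s}L\Big). \tag{21}$$

For each area, smoothness and strong convexity give
$$\langle\nabla F_i(\mathbf w_i),\bar{\mathbf w}-\mathbf w^\star\rangle\ge F_i(\bar{\mathbf w})-F_i(\mathbf w^\star)-\tfrac L2\|\mathbf w_i-\bar{\mathbf w}\|^2+\tfrac\mu2\|\mathbf w_i-\mathbf w^\star\|^2.$$
Also $\mathbb E\|\bar{\mathbf g}(t)\|^2\le P_t+\sigma^2/M$. Expanding the square and using $\eta L\le1/4$, we obtain
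$$r_{t+1}\le(1-\eta\mu)r_t-\eta e_t+2\eta LQ_t+\eta^2\sigma^2/M. \tag{22}$$

Let $\omega_t=(1-\eta\mu)^{-t-1}$. Since $\eta\mu W\le1/8$, we have $\omega_{t+W}\le2\omega_t$. Fix $n\le T$, multiply (21) by $\omega_t$, and sum over $0\le t<n$:
$$\sum\omega_tQ_t\le\Big(\frac29+\frac1{16}\Big)\sum\omega_tQ_t+A\sum\omega_t+\frac1{8L}\sum\omega_te_t.$$
Hence $2L\sum\omega_tQ_t\le4LA\sum\omega_t+\frac12\sum\omega_te_t$. Now multiply (22) by $\omega_t$ and telescope. Using $\sum\omega_t\le\omega_{n-1}/(\eta\mu)$, we get
$$r_n\le B_n:=(1-\eta\mu)^nr_0+\frac{\eta\sigma^2}{\mu M}+4\kappa A.$$

Next we show by induction that $Q_t\le2B_t$. For $t-W\le s\le t$ we have $B_s\le2B_t$ and $2e_s/L\le r_s\le B_s$. Also $A\le B_t/4$. So (21) gives
$$Q_t\le\Big(\frac49+\frac14+\frac6{32}\Big)B_t\le2B_t.$$
It follows that $\mathbb E\|\mathbf w_i(T)-\mathbf w^\star\|^2\le6B_T$. The step-size condition gives $\kappa\eta^2q^{10}\sigma^2\le c\eta\sigma^2/(\mu M)$, which proves (10). Substituting $\eta=a/(\mu T)$ gives (11). ∎

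**Theorem 4.** Take $\mathbf z_j=0$, and put $\gamma_t=\mathbb E\|\nabla F(\bar{\mathbf w}(t))\|^2$. Then $P_t\le2L^2Q_t+2\zeta^2+2\gamma_t$. Sum (19) over $t<T$ and use (20):
$$L^2\sum Q_t\le2TL^2A+4C_1Tq^4\eta^2L^2W^2\zeta^2+\tfrac1{16}\sum\gamma_t. \tag{23}$$
For $\eta L\le1$, smoothness gives
$$\mathbb EF(\bar{\mathbf w}(t+1))\le\mathbb EF(\bar{\mathbf w}(t))-\frac\eta2\gamma_t+\frac\eta2L^2Q_t+\frac{L\eta^2\sigma^2}{2M}.$$
Therefore
$$\sum\gamma_t\le\frac{2\Delta}\eta+L^2\sum Q_t+\frac{T\eta L\sigma^2}M. \tag{24}$$
The step-size condition implies $L^2A\le C\eta L\sigma^2/M$. By (23) and (24), both $\frac1T\sum\gamma_t$ and $\frac{L^2}T\sum Q_t$ are at most a constant times the bracket in (12). Finally, $\mathbb E\|\nabla F(\mathbf w_i(t))\|^2\le2\gamma_t+2L^2Q_t$. ∎

## Appendix E: Proof of Theorem 5

Using a piecewise quadratic loss to turn fluctuations into bias follows the lower bounds for local SGD in [21].

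For each model $w$ in the run, let $z$ be the corresponding model when $F_i'(w)$ is replaced by $w$, with the same schedule and noise. An SGD step becomes $z\mapsto(1-\eta)z+\eta(-\xi)$. Thus $z$ is a deterministic convex combination of $w_0=-1$ and the negated noise variables. Let $\beta$ be the weight of $w_0$.

**The weights are concentrated.** A model of area $i$ created in cycle $t$ has the form $Az_i(t)+Bz_{i-1}(t)$ plus a combination of that area's fresh noise. Here $A,B\ge0$, and no coefficient depends on $i$.

Consider the noise drawn in any one cycle, and normalize its total weight in $z$ to one, if that weight is nonzero. Its distribution over areas is the law of $i-J$ modulo $M$. Here $J$ is a sum of at most $T$ independent Bernoulli variables, with parameters of the form $B/(A+B)$. Since $\operatorname{Var}J\le T/4$, Chebyshev's inequality puts at least $3/4$ of this weight on at most $3\sqrt T$ areas.

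Over all cycles, weight at least $\frac34(1-\beta)$ therefore lies on at most $3HT^{3/2}$ noise variables. Each has variance $H\sigma^2$. By Cauchy–Schwarz,
$$\mathbb Ez^2\ge\beta^2+\tfrac3{16}(1-\beta)^2\sigma^2T^{-3/2}\ge\tfrac3{64}\nu^2,\qquad \nu=\min\{1,\sigma T^{-3/4}\}.$$
A constant plus a weighted sum of independent signs satisfies $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. Hölder's inequality then gives
$$\mathbb E|z|\ge(\mathbb Ez^2/3)^{1/2}\ge\nu/8.$$

**Fluctuations cause bias.** The true SGD step is
$$w^+=(1-\eta)w-\tfrac\eta2|w|-\eta\xi.$$
By induction over the operations, $w\le z$ for every model. Since $\mathbb Ez=-\beta\le0$,
$$\mathbb E|z|\le\mathbb E|w|+\mathbb E(z-w)\le2\mathbb E|w|.$$
Thus $\mathbb E|w|\ge\nu/16$ for every model, and each SGD step satisfies
$$\mathbb Ew^+\le(1-\eta)\mathbb Ew-\eta\nu/32.$$
The inequality $\mathbb Ew\le-\nu/32$ holds initially, and both kinds of operation preserve it. It therefore holds for $\hat w$, and $\mathbb E\hat w^2\ge\nu^2/1024$. ∎

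## Appendix F: Proof of Theorem 6

**Upper bound.** Take $\epsilon=1/(24\Lambda)$ and $q=\lceil\log_2(R/\epsilon)\rceil$. Since $R\ge M$, we have $q=O(\log R)$. Without forcing, the mean is constant and $\rho$ does not increase, so Theorem 1 applies. After $W$ steps, the disagreement is at most $\max\{1/2,\rho/6\}\le\rho/2$.

**Lower bound.** By Lemma 1, any rule has a flux $\Phi$ whose chord slopes lie in $[0,1]$. We find an interval on which $\Phi$ is nearly affine, by a slope-increment argument of the type used in [22].

Let $n=\lfloor\log_3R\rfloor\ge1$. Call an interval $I$ *flat* if, on its middle third, $\Phi$ is within $|I|/n$ of its chord over $I$. If $I$ is not flat, split it at a point that violates this condition. One of the two pieces has a chord slope larger than that of $I$ by more than $1/n$, and its length is at least $|I|/3$.

Starting from $[0,6R]$, this can happen fewer than $n$ times. We reach a flat interval with $6\le|I|\le6R$. Write its middle third as $J=[p-\rho,p+\rho]$, so that $1\le\rho\le R$. On $J$,
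$$\Phi(u)=\alpha u+\beta+e(u),\qquad 0\le\alpha\le1,\qquad |e(u)|\le6\rho/n.$$

Let $\omega=2\pi/M$, and start from $u_j=p+\rho\cos(\omega j)$. This input has disagreement $\rho$, and all later values remain in $J$. Put $\hat u=\frac1M\sum_ju_j\exp(-\mathrm i\omega j)$, and define $\hat e$ from $e(u_j)$ in the same way. One mixing step gives
$$\hat u^+=\big(1-\alpha+\alpha\exp(-\mathrm i\omega)\big)\hat u-\big(1-\exp(-\mathrm i\omega)\big)\hat e.$$
By (13), the first factor has modulus at least $\cos(\omega/2)\ge1-\omega^2/8$. So $|\hat u|$ decreases by at most $\rho(\omega^2/8+6\omega/n)$ per step.

Initially $|\hat u|=\rho/2$. Once the disagreement is at most $\rho/2$, Parseval's identity for the modes $\pm1$ gives $|\hat u|\le\rho/(2\sqrt2)$. Halving therefore takes at least $c\min\{M^2,Mn\}$ steps. Since $R\le2^M$, this is $\Omega(M\log R)$. ∎
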